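\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Sp}{\mathcal{S}_p}

\title{\bf The Graphical Horseshoe Estimator without Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the Ces\`aro-average Kullback--Leibler risk of the graphical horseshoe at every positive definite precision matrix, for all sample sizes $n$ and dimensions $p$. The original bound of Li, Craig and Bhadra has order $p^2\log(np)/n$, and later theory relies on sparsity. We show that the risk is controlled by the scale-free edge strengths $\gamma_{ij}=|\omega_{ij}|\{(\sigma_{ii}\sigma_{jj})^{1/2}-|\sigma_{ij}|\}$. Up to logarithms, each variable costs $1/n$ and each pair costs $\min(\gamma_{ij}/\sqrt n,\,1/n)$. The strengths sum to at most $p/2$ for every attractive or diagonally dominant matrix, however dense or ill-conditioned. A matching lower bound shows that the graphical horseshoe attains the minimax rate over $\ell_1$ balls of strengths, for a wide range of unknown radii, when variances and partial precisions are at most polynomial in $p$. A variant whose scales are shared along a random tree attains the minimax rate without this restriction. The upper bounds also hold as regret bounds for arbitrary data. The main tool is a sparse approximation theorem in Kullback--Leibler divergence that applies to every positive definite matrix.
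\end{abstract}

\noindent{\it Keywords:} Bayesian shrinkage; dense precision matrix; Gaussian graphical model; minimax redundancy; spectral sparsification.

\section{Introduction}\label{sec:intro}

Precision matrices describe conditional dependence in spatial statistics, genomics and finance, and must often be estimated from fewer observations than variables. The usual remedy is to assume that most off-diagonal entries vanish. The graphical lasso \citep{fht} builds this assumption into a penalty, and the Bayesian graphical lasso \citep{wang} builds it into a prior.

\citet{lcb} introduced the graphical horseshoe, which gives each off-diagonal entry the prior of \citet{cps}. Their main result, Theorem~3.2, bounds the Ces\`aro-average Kullback--Leibler risk $R_n$ of the predictive density. Each entry of the true matrix contributes about $n^{-1}\log(n^{1/2}p)$ to their bound, less an iterated logarithm if the entry is zero. The total has order $p^2\log(np)/n$. For a matrix without zeros, it has the same order as their bound for priors with bounded density.

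In this paper, we show that the graphical horseshoe does not need zeros. We attach a strength $\gamma_{ij}$ to each pair of variables and bound $R_n$ in terms of these strengths, with no assumption on the true matrix. One consequence is that, apart from a cost for the diagonal and a logarithm,
\[
R_n\lesssim n^{-1/2}\sum_{i<j}\gamma_{ij}.
\]
We prove that this is the minimax rate, including the logarithm. For the graphical horseshoe the logarithm involves the conditioning of the true matrix, and we give a modified prior for which it does not. We also bound the risk of bounded priors from below, so that the comparison with the horseshoe no longer rests on two upper bounds.

Section~\ref{sec:related} reviews earlier results, and Section~\ref{sec:model} defines the two priors. Section~\ref{sec:KL} contains the risk bounds. Section~\ref{sec:minimax} establishes their optimality, and Section~\ref{sec:regret} removes the assumption of Gaussian sampling. Section~\ref{sec:conc} lists open questions. All proofs are in the Supplementary Material at the end of the paper.

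\subsection{Related Works in Precision Matrix Estimation}\label{sec:related}

Let $\mathbf y_1,\ldots,\mathbf y_n$ be independent $\mathrm{Normal}(\mathbf 0,\Sigma_0)$ vectors of length $p\ge2$, and let $\Omega_0=\Sigma_0^{-1}$. Write $\Sp$ for the cone of positive definite matrices, and call a pair $i<j$ an edge of $\Omega$ if $\omega_{ij}\neq0$.

Bayesian theory for an unknown graph has concentrated on matrices with a small number $s$ of edges. \citet{bg} obtained the Frobenius contraction rate $\{(p+s)\log p/n\}^{1/2}$ for a prior with point masses at zero. \citet{sagar} proved the same rate for the graphical horseshoe when $p=n^b$ with $b<1$, the global scale is fixed and small, and the prior is restricted to matrices with bounded eigenvalues. \citet{mai} allowed $p>n$ by tempering the likelihood, again under sparsity. Predictive risk under the horseshoe has been studied in the sparse normal means model by \citet{zr}.

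Results for dense matrices concern penalized or constrained likelihood. \citet{cb} bounded the Bhattacharyya risk of the graphical lasso by a multiple of $\sum_{i,j}|\omega_{ij0}|(\log p/n)^{1/2}$. The multiple depends on the largest variance, and a cube around $\Omega_0$ must lie in $\Sp$. A precision matrix is \emph{attractive} if its off-diagonal entries are nonpositive. For such matrices, \citet{sgj} showed that the sign-constrained maximum likelihood estimator has symmetrized Kullback--Leibler loss of order $p(\log p/n)^{1/2}/(1-\rho)$, where $\rho$ is the largest correlation. They also proved a minimax lower bound for $p$ superlinear in $n$. \citet{pavez} obtained this rate without the factor $1/(1-\rho)$ for graph Laplacians, using effective resistances. These two papers use a stronger loss than ours, but their estimators are told the signs.

Sign structure is also what makes spectral sparsification possible \citep{ss,bss}. It has been applied to Gaussian graphical models by \citet{cheng} and, for the estimation of attractive and Laplacian models, by \citet{ear1,ear2}. A natural class for such arguments is that of \emph{walk-summable} matrices \citep{mjw}, which \citet{kkmm} studied without bounds on the condition number. We call a symmetric matrix walk-summable if replacing each off-diagonal entry $w_{ij}$ by $-|w_{ij}|$ gives a positive semidefinite matrix. The class contains all precision matrices that are attractive, diagonally dominant or supported on a tree.

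Our bounds cover these cases with one prior, but they require neither sparsity nor walk-summability. To our knowledge, no earlier risk bound in terms of the strengths $\gamma_{ij}$ is available for any estimator over the whole cone $\Sp$.

\section{The Graphical Horseshoe and a Tree-scaled Variant}\label{sec:model}

\subsection{The Hierarchical Model}

Let $C^+(0,1)$ be the standard half-Cauchy distribution. Given positive numbers $u_{ij}$, consider
\begin{equation}\label{eq:prior}
\omega_{ij}\mid\lambda_{ij},\tau\sim\mathrm{Normal}(0,\lambda_{ij}^2\tau^2u_{ij}^2)\quad(i<j),
\qquad \omega_{ii},\ \lambda_{ij},\ \tau\sim C^+(0,1),
\end{equation}
with all draws independent. The prior is this joint law conditioned on $\Omega\in\Sp$. The \emph{graphical horseshoe} has $u_{ij}=1$.

\citet{lcb} put a flat prior on the diagonal. That prior has infinite mass, because increasing a diagonal entry never leaves $\Sp$, and so it gives no predictive density for the first observation. This is why \eqref{eq:prior} has a proper diagonal. Proposition~\ref{prop:flat} treats the flat prior once enough observations are available.

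\subsection{Scales Shared along a Tree}

The natural size of $\omega_{ij}$ depends on the units of the two variables and on how strongly they are correlated. One global scale cannot reflect both. The \emph{tree-scaled graphical horseshoe} therefore draws a spanning tree $T$ uniformly from the $p^{p-2}$ trees on $\{1,\ldots,p\}$. It then draws independent $C^+(0,1)$ variables $\alpha_i$ for the vertices and $\beta_f$ for the edges of $T$, and uses
\begin{equation}\label{eq:tree}
u_{ij}=\alpha_i\alpha_j\min\{\beta_f: f\text{ lies on the path from $i$ to $j$ in }T\}
\end{equation}
in \eqref{eq:prior}. The tree only supplies scales, and the graph of $\Omega$ is unrestricted. The construction is that of single-linkage clustering \citep{gr}. Neither prior has a tuning parameter, and neither depends on $n$.

\section{Kullback--Leibler Risk Bounds}\label{sec:KL}

Let $p_\Omega$ be the $\mathrm{Normal}(\mathbf0,\Omega^{-1})$ density, and let $D(\cdot\|\cdot)$ be the Kullback--Leibler divergence. For a prior $\nu$, let $\hat p_j$ be the posterior predictive density after $j$ observations. The Ces\`aro-average risk is
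\[
R_n=\frac1n\sum_{j=0}^{n-1}\E\,D(p_{\Omega_0}\|\hat p_j).
\]
The sum over $1\le j\le n$ used by \citet{lcb} is at most $(n+1)R_{n+1}$, so the indexing does not affect any rate. By convexity, $R_n$ also bounds the risk of the single density estimate $n^{-1}\sum_{j<n}\hat p_j$.

Write $p_\Omega(\mathbf y^n)=\prod_{k\le n}p_\Omega(\mathbf y_k)$ and $q(\mathbf y^n)=\int p_\Omega(\mathbf y^n)\nu(d\Omega)$. The chain rule gives $nR_n=\E\log\{p_{\Omega_0}(\mathbf y^n)/q(\mathbf y^n)\}$. We start from the following bound.

\begin{lemma}[\citealp{barron98}]\label{lem:barron}
For every nonzero finite measure $\nu$ on $\Sp$,
\[
\E\log\frac{p_{\Omega_0}(\mathbf y^n)}{q(\mathbf y^n)}\le-\log\int\exp\{-nD(p_{\Omega_0}\|p_\Omega)\}\,\nu(d\Omega).
\]
\end{lemma}

Define the \emph{edge strengths} and the \emph{scale} of $\Omega_0$ by
\begin{equation}\label{eq:gamma}
\gamma_{ij}=|\omega_{ij0}|\big\{(\sigma_{ii0}\sigma_{jj0})^{1/2}-|\sigma_{ij0}|\big\},
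\qquad K(\Omega_0)=\max_i\max(\omega_{ii0},\sigma_{ii0}),
\end{equation}
and put $\|\gamma\|_1=\sum_{i<j}\gamma_{ij}$. The strengths do not change when variables are rescaled. For standardized variables with correlation $\rho_{ij}$, we have $\gamma_{ij}=|\omega_{ij0}|(1-|\rho_{ij}|)$. This is the analogue of an edge weight times an effective resistance. The scale is at least one, and it is at most the largest eigenvalue of $\Omega_0$ or $\Sigma_0$.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $p\ge2$ and $\Omega_0\in\Sp$ be arbitrary, and let $K=K(\Omega_0)$.

(1) Put $\ell=\log(npK)$ for the graphical horseshoe and $\ell=\log(np)$ for the tree-scaled graphical horseshoe. There is an absolute constant $C$ such that, under either prior,
\begin{equation}\label{eq:main}
R_n\le C\left[\frac{p\log(npK)}{n}+\sum_{i<j}\min\left\{\gamma_{ij}\sqrt{\frac{\ell}{n}},\ \frac{\ell+\log(1+\gamma_{ij})}{n}\right\}\right].
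\end{equation}

(2) Let $f$ and $g$ be bounded densities on $\mathbb R$ and $(0,\infty)$, with $f$ bounded away from zero near the origin. Under the prior with density proportional to $\prod_{i<j}f(\omega_{ij})\prod_ig(\omega_{ii})1_{\Omega\in\Sp}$,
\[
R_n\ge\frac{p(p+1)}{4n}\left\{\log\frac{n}{pK^2}-C'\right\},
\]
where $C'$ depends only on $f$ and $g$.
\end{theorem}

Since $\gamma_{ij}\le K^2$, the right side of \eqref{eq:main} never exceeds a multiple of $p^2\log(npK)/n$. When $K$ is polynomial in $np$, this worst case has the order of the bound of \citet{lcb}. We do not need their conditions on the sum of the entries of $\Sigma_0$ or on a cube around $\Omega_0$. The next result describes cases in which the bound is much smaller.

\begin{corollary}\label{cor:main}
Under either prior, with $\ell$ as in Theorem~\ref{thm:main} and $L=\log(npK)$:

(1) For every $\Omega_0$, $R_n\le C\{pL/n+\|\gamma\|_1(\ell/n)^{1/2}\}$. If $\Omega_0$ is walk-summable, then $\|\gamma\|_1\le p/2$.

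(2) Let $\Omega_0=W+B$, where $W$ is walk-summable and $B$ is positive semidefinite with $s$ edges. Then $\tr(\Sigma_0W)\le p$ and
\[
R_n\le C\{(p+s)L/n+\tr(\Sigma_0W)(\ell/n)^{1/2}\}.
\]
\end{corollary}

Taking $W=0$ gives the familiar order for sparse matrices. In general, the risk per variable tends to zero whenever $L=o(n)$ and $\|\gamma\|_1=o\{p(n/\ell)^{1/2}\}$, even if no entry is zero and $p$ is far larger than $n$.

The subtracted term in \eqref{eq:gamma} matters. Take $\Omega_0=I+\kappa(I-J/p)$, where $J$ is the matrix of ones. The $\ell_1$ norm of $\Omega_0$ is at least $\kappa/4$, even after standardization, and $1/(1-\rho)\ge\kappa/p$. The bounds of \citet{cb} and \citet{sgj} therefore grow at least linearly with $\kappa$. In contrast, $\|\gamma\|_1\le p/2$ and $K\le1+\kappa$, so our bounds grow logarithmically.

Part (2) of Theorem~\ref{thm:main} is a version of the classical redundancy lower bound \citep{rissanen} with explicit dependence on $p$. It covers the Bayesian graphical lasso with a fixed penalty. Suppose that $K$ is bounded, $\|\gamma\|_1=O(p)$, and $p^{1+\zeta}\le n\le p^{2-\zeta}$ for some $\zeta>0$. Then the risk under a fixed bounded prior exceeds that of the graphical horseshoe by a factor of order at least $p^{\zeta/2}$. The gain comes from the heavy tails and the adaptive global scale. Our proof does not use the pole of the horseshoe density.

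The main step in the proof is an approximation result, Lemma~\ref{lem:sparse}. It implies that for every $\Omega_0\in\Sp$ and every $k\ge p$, some $\Omega\in\Sp$ with at most $34k$ edges satisfies
\begin{equation}\label{eq:approx}
D(p_{\Omega_0}\|p_\Omega)\le34\,\|\gamma\|_1^2/k.
\end{equation}
Deleting small entries does not achieve this, because it can make the divergence arbitrarily large. For walk-summable matrices, an error of order $p^2/k$ follows from the sparsification theorem of \citet{bss}. For general matrices we use that theorem only to obtain a coarse approximation. We refine it by comparing minimizers of an edge-penalized divergence at successive penalty levels. The form of \eqref{eq:approx}, and the use of the gain from adding a single term, go back to greedy approximation \citep{jones,barron93}.

The bound also holds for the exact prior of \citet{lcb}, after an initial sample.

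\begin{proposition}\label{prop:flat}
Give the graphical horseshoe a flat prior on the diagonal. Then $\hat p_j$ exists almost surely for $j\ge p+2$, and $n^{-1}\sum_{j=p+2}^{n-1}\E\,D(p_{\Omega_0}\|\hat p_j)$ satisfies the bound \eqref{eq:main} with $\ell=\log(npK)$.
\end{proposition}

\section{Minimax Optimality}\label{sec:minimax}

Let $\mathcal P(G,K)$ be the set of $\Omega_0\in\Sp$ with $\|\gamma\|_1\le G$ and $K(\Omega_0)\le K$. Let $R_n^*(G,K)$ be the minimax value of $R_n$ over this set. The infimum is taken over all sequences of predictive densities, Bayesian or not, and these may depend on $n$, $G$ and $K$.

\begin{theorem}\label{thm:minimax}
Fix $\zeta\in(0,1)$ and put $\delta=(\log p/n)^{1/2}$. Suppose that $p\ge\exp(2/\zeta)$, $n\le p^2$, $K\ge2$ and
\begin{equation}\label{eq:range}
\frac12\le\frac Gp\le\min\left\{\frac1{48\delta},\ p^{1-\zeta}\delta\right\}.
\end{equation}
Then, with constants depending only on $\zeta$,
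\[
R_n^*(G,K)\asymp G\sqrt{\frac{\log p}{n}}+\frac{p\log K}{n}.
\]
The tree-scaled graphical horseshoe attains this rate for all such $G$ and $K$. The graphical horseshoe attains it when $K\le p^r$, with a constant that also depends on $r$. For $G=p/2$, the lower bound already holds over the attractive matrices in $\mathcal P(G,K)$.
\end{theorem}

The range \eqref{eq:range} starts at the radius that contains all walk-summable matrices. Its first upper limit is the radius at which the risk per variable stops tending to zero. Its second keeps the degree of the least favorable graphs below $p^{1-\zeta}$. Thus $\|\gamma\|_1$ determines the worst-case risk well beyond the walk-summable class, and neither prior needs to know its value. At $G=p/2$ the leading term agrees with the rate of \citet{sgj}, so knowing the signs does not improve the rate.

\section{Regret for Arbitrary Data}\label{sec:regret}

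The proof of Theorem~\ref{thm:main} applies to a sample covariance as well as to $\Sigma_0$. As usual for Bayes mixtures \citep{kn}, this gives a guarantee for individual sequences. Let $S=\sum_k\mathbf y_k\mathbf y_k'$.

\begin{theorem}\label{thm:regret}
Let $K\ge1$. Let $\mathbf y_1,\ldots,\mathbf y_n$ be any vectors and $\Omega_0\in\Sp$ any matrix such that the diagonal entries of $S/n$ and $\Omega_0$ are at most $K$. Define $\gamma_{ij}$ by \eqref{eq:gamma}, with $S/n+I/(nK)$ in place of $\Sigma_0$. Under either prior,
\[
\frac1n\log\frac{p_{\Omega_0}(\mathbf y^n)}{q(\mathbf y^n)}
\]
satisfies the bound \eqref{eq:main}. If $\Omega_0$ is walk-summable, this quantity is at most $C\{p\log(npK)/n+p(\ell/n)^{1/2}\}$.
\end{theorem}

The displayed quantity is the average logarithmic loss of the predictive densities minus that of $p_{\Omega_0}$. The matrix $\Omega_0$ may be chosen after the data are seen, and the data need not be Gaussian, independent or random.

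\section{Conclusions}\label{sec:conc}

The Kullback--Leibler risk of the graphical horseshoe is controlled at every precision matrix by a scale-free measure of edge strength. The resulting rate is minimax over the classes of Theorem~\ref{thm:minimax}. With scales shared along a tree, conditioning enters only through an additive term, and that term is unavoidable.

We have not optimized the constants. We do not know whether the original graphical horseshoe must pay for $\log K$ in the leading term, and our logarithm is not shown to be sharp when the least favorable graphs have degree $p^{1-o(1)}$. The results concern predictive densities, so the Stein loss of the posterior mean at dense matrices remains open. An efficient sampler for the tree-scaled prior would also be useful.

\clearpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
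\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The letter $e$ denotes one of the $N=p(p-1)/2$ pairs $i<j$, and $\omega_e=\omega_{ij}$.

\section{Sparse Approximation}\label{sec:sparse}

Fix $A\in\Sp$ and define
\[
D_A(\Omega)=\tfrac12\{\tr(A\Omega)-\log\det(A\Omega)-p\}.
\]
This is the divergence $D(p_{A^{-1}}\|p_\Omega)$. It is convex, has gradient $(A-\Omega^{-1})/2$, and has compact sublevel sets in $\Sp$. Also,
\begin{equation}\label{eq:mono}
D_A(\Omega+\Delta)\le D_A(\Omega)+\tfrac12\tr(A\Delta)\qquad\text{whenever }\Delta\succeq0.
\end{equation}

We use coordinates adapted to $A$. Put $a_i=a_{ii}^{1/2}$. For $e=(i,j)$, put $m_e=a_ia_j-|a_{ij}|>0$, and choose $\varsigma_e=\pm1$ with $\varsigma_ea_{ij}=|a_{ij}|$. Let $v_e$ be the vector with $i$th entry $(a_j/a_i)^{1/2}$, $j$th entry $-\varsigma_e(a_i/a_j)^{1/2}$, and zeros elsewhere. Then $v_e'Av_e=2m_e$. Define
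\[
V_e=\frac{v_ev_e'}{2m_e},\qquad x_e(\Omega)=-2\varsigma_em_e\omega_e.
\]
Each $V_e$ is positive semidefinite of rank one with $\tr(AV_e)=1$. For every symmetric $\Omega$, the matrix $\Omega-\sum_ex_e(\Omega)V_e$ is diagonal.

For $\Omega_0\in\Sp$, write $x_{e0}=x_e(\Omega_0)$ and $\gamma_e=|\omega_{e0}|m_e=|x_{e0}|/2$. When $A=\Sigma_0$, these are the strengths in \eqref{eq:gamma}.

We need the following theorem of \citet{bss}, with their parameter $d$ equal to $4$. For any finite collection of positive semidefinite $p\times p$ matrices $B_k$ of rank at most one, there are weights $w_k\ge0$, at most $4p$ of them nonzero, such that
\begin{equation}\label{eq:bss}
\sum_kB_k\preceq\sum_kw_kB_k\preceq9\sum_kB_k.
\end{equation}

\begin{lemma}\label{lem:sparse}
Let $A,\Omega_0\in\Sp$, let $\mathcal E$ be a set of pairs, and put $G=\sum_{e\notin\mathcal E}\gamma_e$. Define
\[
\mathcal K=\{\Omega\in\Sp:\ x_e(\Omega)=x_{e0}\text{ for }e\in\mathcal E,\ \ |x_e(\Omega)|\le1+18G\text{ for }e\notin\mathcal E\},
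\]
and let $k(\Omega)$ be the number of edges of $\Omega$ outside $\mathcal E$. Then for every $\mu>0$,
\[
F(\mu):=\min_{\Omega\in\mathcal K}\{D_A(\Omega)-D_A(\Omega_0)+\mu k(\Omega)\}\le30G\sqrt\mu+4\mu p.
\]
\end{lemma}

\begin{proof}
The set $\mathcal K$ contains $\Omega_0$ and is closed in $\Sp$, and $k$ is lower semicontinuous. Hence a minimizer $\Omega_\mu$ exists.

\emph{Step 1: a coarse approximation.} Apply \eqref{eq:bss} to the matrices $|x_{e0}|V_e$ with $e\notin\mathcal E$. This gives $z_e\ge0$, at most $4p$ of them nonzero, with
\[
\sum_{e\notin\mathcal E}z_eV_e\succeq\sum_{e\notin\mathcal E}|x_{e0}|V_e,\qquad\sum_{e\notin\mathcal E}z_e\le18G.
\]
The second inequality follows by taking the trace against $A$. The matrix $\Delta=\sum_{e\notin\mathcal E}(z_e-x_{e0})V_e$ is therefore positive semidefinite, with $\tr(A\Delta)\le20G$. Moreover $\Omega_0+\Delta\in\mathcal K$ and $k(\Omega_0+\Delta)\le4p$. By \eqref{eq:mono},
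\[
F(\mu)\le10G+4\mu p.
\]
Since $10\sqrt8<30$, this proves the lemma for $\mu>1/8$.

\emph{Step 2: the error of a minimizer.} We claim that
\begin{equation}\label{eq:err}
D_A(\Omega_\mu)-D_A(\Omega_0)\le6G\sqrt\mu\qquad\text{for }\mu\le1/4.
\end{equation}
Write $x_e=x_e(\Omega_\mu)$ and $\xi_e=\tr(\Omega_\mu^{-1}V_e)$. The diagonal is neither constrained nor penalized, so $A-\Omega_\mu^{-1}$ has zero diagonal. Convexity then gives
\begin{equation}\label{eq:convex}
D_A(\Omega_\mu)-D_A(\Omega_0)\le\tfrac12\tr\{(A-\Omega_\mu^{-1})(\Omega_\mu-\Omega_0)\}=\tfrac12\sum_{e\notin\mathcal E}(1-\xi_e)(x_e-x_{e0}).
\end{equation}

Suppose that $e\notin\mathcal E$ and $x_e\neq0$. For small $t>0$, the matrix $\Omega_\mu-t(x_e-x_{e0})V_e$ lies in $\mathcal K$ and has no additional edges. Differentiating at $t=0$ shows that $(1-\xi_e)(x_e-x_{e0})\le0$.

Suppose that $e\notin\mathcal E$ and $x_e=0$, and let $t=\pm\sqrt\mu$. If $1+t\xi_e>0$, then $\Omega_\mu+tV_e$ lies in $\mathcal K$ and has one more edge. Its value of $D_A$ exceeds that of $\Omega_\mu$ by $\{t-\log(1+t\xi_e)\}/2$. By minimality this difference is at least $-\mu$, so
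\[
1+t\xi_e\le\exp(t+2\mu).
\]
The same inequality is trivial if $1+t\xi_e\le0$. Now $|t+2\mu|\le2\sqrt\mu\le1$, and $\exp(u)\le1+u+u^2$ for $|u|\le1$. Hence $t(\xi_e-1)\le6\mu$ for both signs of $t$, which means that $|\xi_e-1|\le6\sqrt\mu$.

Each summand in \eqref{eq:convex} is thus at most $6\sqrt\mu\,|x_{e0}|$. Since $\sum_{e\notin\mathcal E}|x_{e0}|=2G$, we obtain \eqref{eq:err}.

\emph{Step 3: halving the penalty.} Let $\mu\le1/8$. Using $\Omega_{2\mu}$ as a candidate at level $\mu$, and then \eqref{eq:err},
\[
F(\mu)\le\tfrac12F(2\mu)+\tfrac12\{D_A(\Omega_{2\mu})-D_A(\Omega_0)\}\le\tfrac12F(2\mu)+3G\sqrt{2\mu}.
\]
If the lemma holds at $2\mu$, the right side is at most $18\sqrt2\,G\sqrt\mu+4\mu p$, and $18\sqrt2<30$. Induction on the number of doublings needed to exceed $1/8$ completes the proof.
\end{proof}

To obtain \eqref{eq:approx}, take $A=\Sigma_0$, $\mathcal E=\emptyset$ and $\mu=(\|\gamma\|_1/k)^2$. Then $F(\mu)\le34\|\gamma\|_1^2/k=34\mu k$, and both the divergence and the penalty are nonnegative. If $\|\gamma\|_1=0$, then $\Omega_0$ is diagonal and there is nothing to prove.

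\section{Prior Mass}\label{sec:mass}

Let $\Pi^\circ$ be the law \eqref{eq:prior} before conditioning on $\Sp$, with either $u_e=1$ or \eqref{eq:tree}. The corresponding prior is at least $\Pi^\circ$ on $\Sp$. Define
\[
\mathcal L(A)=-\log\int_{\Sp}\exp\{-nD_A(\Omega)\}\,\Pi^\circ(d\Omega).
\]
In this section, all diagonal entries of $A$ and $A^{-1}$ are at most $K$. We put $L=\log(npK)$, and $\ell$ is as in Theorem~\ref{thm:main}.

Let $X=\lambda Z$, where $\lambda\sim C^+(0,1)$ and $Z$ is an independent standard normal variable. Its density $h$ and its tail satisfy
\begin{equation}\label{eq:hs}
h(x)\ge\frac{c}{4+x^2},\qquad\Pr(|X|>t)\le\frac1t.
\end{equation}
The first inequality follows from the bound $h(x)\ge(8\pi^3)^{-1/2}\log(1+4/x^2)$ in Theorem~1 of \citet{cps}. The second follows from $\Pr(\lambda>t/|Z|\mid Z)\le|Z|/t$.

\begin{lemma}\label{lem:mass}
There is an absolute constant $C_1$ such that, for every $\Omega\in\Sp$,
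\[
\mathcal L(A)\le nD_A(\Omega)+C_1\Big[pL+\sum_{e:\,\omega_e\ne0}\{\ell+\log(1+|x_e(\Omega)|)\}\Big].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the scales.} We find $Q\ge1$ with $\log(npQ)\le C\ell$ such that the event
\begin{equation}\label{eq:scales}
Q^{-1}\le2u_em_e\le Q\quad\text{for all }e
\end{equation}
has $\Pi^\circ$-probability at least $\exp(-CpL)$.

By the Cauchy--Schwarz inequality, $2m_e=v_e'Av_e\ge v_{e,i}^2/(A^{-1})_{ii}$ for every $i$. One entry of $v_e$ has modulus at least one, so $1/K\le2m_e\le2K$. When $u_e=1$, we may therefore take $Q=2K$.

For the tree-scaled prior, put $r_e=m_e/(a_ia_j)$, which lies in $[1/(2K^2),1]$. Choose unit vectors $\mathbf z_i$ with inner products $a_{ij}/(a_ia_j)$. Then $(2r_{ij})^{1/2}=\min_\pm\|\mathbf z_i\pm\mathbf z_j\|$, so $r^{1/2}$ satisfies the triangle inequality. Let $T_0$ be a minimum spanning tree for the weights $r_e$. Let $r_e^*$ be the largest weight on the path in $T_0$ that joins the ends of $e$. Minimality of $T_0$ and the triangle inequality give
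\[
r_e^*\le r_e\le p^2r_e^*.
\]
Suppose that $T=T_0$, that $\alpha_ia_i\in[1,2]$ for all $i$, and that $\beta_fr_f\in[1,2]$ for all $f\in T_0$. Then $2\le2u_em_e\le16p^2$, so we take $Q=16p^2$. The half-Cauchy mass of $[x,2x]$ is at least $c\min(x,1/x)$, and $K^{-1}\le a_i^2\le K$. This event thus has probability at least $p^{-(p-2)}(c/K^2)^{2p-1}\ge\exp(-CpL)$.

\emph{Step 2: a neighborhood above $\Omega$.} If $D_A(\Omega)>D_A(I)$, the assertion for $I$ implies the assertion for $\Omega$. We may therefore assume that $D_A(\Omega)\le D_A(I)$. Hadamard's inequality gives $D_A(I)\le pK$. Applying $t-\log t\ge t/2$ to the eigenvalues of $A\Omega$ gives
\[
\tr(A\Omega)\le2p+4D_A(\Omega)\le6pK.
\]

By \eqref{eq:bss}, there are $z_e\ge0$, at most $4p$ of them nonzero, with $\sum z_eV_e\succeq\sum V_e$ and $\sum z_e\le9N$. Put $\eta=1/(nN)$. Let $\mathcal N$ be the set of matrices
\[
\tilde\Omega=\Omega+\sum_e(\eta z_e+w_e)V_e+\mathrm{diag}(d_1,\ldots,d_p),\qquad|w_e|\le\eta,\quad0\le d_i\le\frac1{nK}.
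\]
For such a matrix, $\tilde\Omega-\Omega\succeq0$ and $\tr\{A(\tilde\Omega-\Omega)\}\le(10+p)/n$. Hence $\mathcal N\subset\Sp$, and \eqref{eq:mono} gives
\begin{equation}\label{eq:nbhd}
\mathcal L(A)\le nD_A(\Omega)+5+p/2-\log\Pi^\circ(\mathcal N).
\end{equation}
Since $\tilde\Omega\preceq\tr(A\tilde\Omega)A^{-1}$, we also have $\tilde\omega_{ii}\le12pK^2$ on $\mathcal N$.

\emph{Step 3: the mass of the neighborhood.} Put $b_e=x_e(\Omega)+\eta z_e$. Membership in $\mathcal N$ requires that $|x_e(\tilde\Omega)-b_e|\le\eta$ for all $e$. Given such off-diagonal entries, it requires that each diagonal entry lie in a specified subinterval of $(0,12pK^2]$ of length $1/(nK)$. The diagonal requirement has conditional probability at least $\{c/(np^2K^5)\}^p\ge\exp(-CpL)$.

Put $\tau_0=\eta/(2NQ)$. The event $\tau_0/2\le\tau\le\tau_0$ has probability at least $\tau_0/(2\pi)\ge\exp(-C\ell)$. Condition on values of $\tau$ and $(u_e)$ in this event and in \eqref{eq:scales}. The coordinates $x_e(\tilde\Omega)$ are then independent and distributed as $\tau_eX$, where
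\[
\frac{\eta}{4NQ^2}\le\tau_e=2\tau u_em_e\le\frac{\eta}{2N}.
\]
By \eqref{eq:hs} and a union bound, all coordinates with $b_e=0$ meet their requirement with probability at least $1/2$. For any other coordinate, $|b_e|+\eta\le|x_e(\Omega)|+10$. By \eqref{eq:hs}, its requirement has probability at least
\[
\frac{2c\eta\tau_e}{4\tau_e^2+(|b_e|+\eta)^2}\ge\frac{\exp(-C\ell)}{(1+|x_e(\Omega)|)^2}.
\]
These coordinates are among the edges of $\Omega$ and at most $4p$ further pairs. Multiplying the probabilities, and using $\ell\le L$ and \eqref{eq:nbhd}, proves the lemma.
\end{proof}

\begin{proposition}\label{prop:key}
Let $\phi(t)=\min\{t\sqrt{n\ell},\ \ell+\log(1+t)\}$. For every $\Omega_0\in\Sp$,
\[
\mathcal L(A)\le nD_A(\Omega_0)+C\Big\{pL+\sum_e\phi(\gamma_e)\Big\}.
\]
\end{proposition}

\begin{proof}
Let $\mathcal E=\{e:\gamma_e>(\ell/n)^{1/2}\}$ and $G=\sum_{e\notin\mathcal E}\gamma_e$. Since $G\le N\sqrt\ell$ and $\ell\ge\log p$, there is an absolute constant $C_2$ with $\ell+\log(2+18G)\le C_2\ell$. Apply Lemma~\ref{lem:sparse} with $\mu=C_1C_2\ell/n$, and apply Lemma~\ref{lem:mass} to the minimizer $\Omega_\mu$. This gives
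\begin{align*}
\mathcal L(A)&\le n\{D_A(\Omega_\mu)+\mu k(\Omega_\mu)\}+C_1pL+C_1\sum_{e\in\mathcal E}\{\ell+\log(1+2\gamma_e)\}\\
&\le nD_A(\Omega_0)+C\Big[pL+G\sqrt{n\ell}+\sum_{e\in\mathcal E}\{\ell+\log(1+2\gamma_e)\}\Big].
\end{align*}
For $e\notin\mathcal E$, we have $\phi(\gamma_e)=\gamma_e\sqrt{n\ell}$. For $e\in\mathcal E$, the last summand is at most $2\{\ell+\log(1+\gamma_e)\}$. It is also at most $\ell+2\gamma_e\le4\gamma_e\sqrt{n\ell}$, because $n\ell\ge\log2$. It is therefore at most $4\phi(\gamma_e)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (1)]
Take $A=\Sigma_0$. Lemma~\ref{lem:barron} gives $nR_n\le\mathcal L(\Sigma_0)$. Since $D_{\Sigma_0}(\Omega_0)=0$, Proposition~\ref{prop:key} gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (2)]
Here $C'$ and $c'$ may depend on $f$ and $g$. We may assume that $n\ge2p$, since the bound is trivial otherwise.

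Choose $t_0>0$ with $\int_{t_0}^\infty g>0$. A symmetric matrix with zero diagonal and independent $\mathrm{Uniform}(-1,1)$ entries above it has spectral norm less than $C\sqrt p$ with probability at least $1/2$ \citep[Section~4.4]{vershynin}. So, for a small enough $c'$, at least half of the cube $[-c'/\sqrt p,c'/\sqrt p]^N$ of off-diagonal entries gives a positive definite matrix whenever all diagonal entries exceed $t_0$. The normalizing constant of the prior is thus at least $p^{-N/2}\exp(-C'p^2)$. Consequently the supremum $B$ of the prior density satisfies
\[
\log B\le(N/2)\log p+C'p^2.
\]

Put $\bar p=(p+1)/2$, and put $t_i=(n-i)/2$ for $0\le i<p$. The Wishart integral gives
\[
q(\mathbf y^n)\le B\,(2\pi)^{-np/2}\det(S/2)^{-n/2-\bar p}\,\pi^{N/2}\prod_i\Gamma(t_i+\bar p).
\]
Let $\psi$ be the digamma function. We have $\E\log\det(S/2)=\sum_i\psi(t_i)-\log\det\Omega_0$ and $\E\,\tr(S\Omega_0)=np$. Hence
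\[
nR_n\ge-\log B-\bar p\log\det\Omega_0-\frac N2\log\pi+\sum_i\Big\{\Big(\frac n2+\bar p\Big)\psi(t_i)-\log\Gamma(t_i+\bar p)-\frac n2\Big\}.
\]
We use three standard inequalities: $\psi(t)\ge\log t-1/t$; $\log\Gamma(t)\le(t-\frac12)\log t-t+1$ for $t\ge1$; and $\log(t+\bar p)\le\log t+\bar p/t$. Because $t_i\ge n/4\ge p/2$, the $i$th summand is at least
\[
\frac{i+1}2\log t_i-\frac{n/2+\bar p+\bar p^2}{t_i}-\frac i2-1\ \ge\ \frac{i+1}2\log n-Cp.
\]
The sum is therefore at least $\frac14p(p+1)\log n-Cp^2$. Finally, $\det\Omega_0\le K^p$ by Hadamard's inequality, and the bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $W$ be walk-summable and $A\in\Sp$. Testing the definition on the vector $(a_1,\ldots,a_p)$ gives $\sum_iw_{ii}a_i^2\ge2\sum_{i<j}|w_{ij}|a_ia_j$. Hence
\begin{equation}\label{eq:foster}
\tr(AW)\ge\sum_iw_{ii}a_i^2-2\sum_{i<j}|w_{ij}||a_{ij}|\ge2\sum_e|w_e|m_e.
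\end{equation}
For Part (1), use the first term of each minimum in \eqref{eq:main}, and apply \eqref{eq:foster} with $A=\Sigma_0$ and $W=\Omega_0$.

For Part (2), use the second term of the minimum on the edges of $B$, where $\log(1+\gamma_e)\le\log(1+K^2)\le2L$. On all other pairs $\omega_{e0}=w_e$, so by \eqref{eq:foster} their strengths sum to at most $\tr(\Sigma_0W)/2$. Lastly, $\tr(\Sigma_0W)=p-\tr(\Sigma_0B)\le p$.
\end{proof}

\section{Proof of Proposition~\ref{prop:flat}}

Let $\nu$ be the product of Lebesgue measure on the diagonal and the off-diagonal law in \eqref{eq:prior}, restricted to $\Sp$. Let $q$ be its marginal density, and put $k=p+2$. We show below that
\begin{equation}\label{eq:burn}
\E\log^+\{q(\mathbf y^k)/p_{\Omega_0}(\mathbf y^k)\}\le Cp\log(pK).
\end{equation}
The posterior is then almost surely proper from observation $k$ on. For $n>k$, the chain rule gives
\[
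\sum_{j=k}^{n-1}\E\,D(p_{\Omega_0}\|\hat p_j)=\E\log\frac{p_{\Omega_0}(\mathbf y^n)}{q(\mathbf y^n)}+\E\log\frac{q(\mathbf y^k)}{p_{\Omega_0}(\mathbf y^k)}.
\]
The half-Cauchy density is at most one, so $\nu\ge\Pi^\circ$ on $\Sp$. By Lemma~\ref{lem:barron}, the first term is at most $\mathcal L(\Sigma_0)$. Proposition~\ref{prop:key} and \eqref{eq:burn} then give the result.

To prove \eqref{eq:burn}, let $U=\Omega_0^{1/2}(\sum_{j\le k}\mathbf y_j\mathbf y_j')\Omega_0^{1/2}$, a standard Wishart matrix, and let $\theta$ be its smallest eigenvalue. Then $\E\,\tr U=kp$ and $\E(1/\theta)\le\E\,\tr U^{-1}=p$. With $t=\tr(\Sigma_0\Omega)$, the likelihood ratio satisfies
\[
r(\Omega):=\frac{p_\Omega(\mathbf y^k)}{p_{\Omega_0}(\mathbf y^k)}\le t^{kp/2}\exp\{(\tr U-\theta t)/2\}.
\]
Put $w(\Omega)=(1+t)^{-2p}$. Since $\omega_{ii}\le tK$, we have $w\le\prod_i(1+\omega_{ii}/K)^{-2}$, and so $\int w\,d\nu\le K^p$.

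Now $kp/2+2p\le2p^2$ and $\log(1+t)\le\sqrt t$. It follows that $r\le w$ whenever
\[
t\ge t^*:=64p^4/\theta^2+2\,\tr U/\theta.
\]
Therefore
\[
\int r\,d\nu\le(1+t^*)^{2p}\Big(K^p+\int rw\,d\nu\Big).
\]
By Fubini's theorem, $\E\int rw\,d\nu\le K^p$. Also $1+t^*\le Cp^4(1+\tr U)(1+1/\theta)^2$. Taking logarithms and applying Jensen's inequality to each factor proves \eqref{eq:burn}. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

Condition \eqref{eq:range} implies that $\delta\le1/24$ and $p\delta^2\le G\delta$. Also $\log(np)\le3\log p$. The upper bounds thus follow from Part (1) of Corollary~\ref{cor:main}.

Any sequence of predictive densities defines a joint density $q$ for which $nR_n$ is the divergence of $q$ from the law of the sample. Hence $nR_n^*(G,K)$ is at least the mutual information between $\Omega$ and $\mathbf y^n$ under any distribution on $\mathcal P(G,K)$. We use two such distributions.

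\emph{Weak edges.} Put
\[
\epsilon=3\delta,\qquad d=\lfloor G/(p\epsilon)\rfloor,\qquad b=\lfloor p/(2d)\rfloor.
\]
By \eqref{eq:range}, $4\le d\le\min\{1/(16\epsilon^2),\,p^{1-\zeta}/3\}$. Since $p^\zeta\ge\exp(2)$, we have $b\ge p^\zeta$ and $\log b-1\ge(\zeta/2)\log p$. Also $d^2b\ge pd/4\ge G/(24\delta)$.

Form $d$ left groups and $d$ right groups of $b$ vertices each, and leave any remaining vertices isolated. Join each left group to each right group by an independent uniform perfect matching. The resulting graph $H$ is bipartite and $d$-regular on the vertices used, and it has $d^2b\le pd/2$ edges.

Every $d$-regular bipartite graph with $d\ge2$ has a signed adjacency matrix of spectral norm at most $2\sqrt{d-1}$ \citep{mss}. Fix such a matrix $B_H$ for each $H$, and put $\Omega_H=I-\epsilon B_H$. Its eigenvalues lie in $[1/2,3/2]$. Hence $K(\Omega_H)\le2$, each edge has strength at most $2\epsilon$, and $\|\gamma\|_1\le pd\epsilon\le G$. When $G=p/2$ we have $d\epsilon\le1/2$, so the unsigned adjacency matrix serves equally well and makes $\Omega_H$ attractive.

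Let $\rho(H,H')=\int(p_{\Omega_H}p_{\Omega_{H'}})^{1/2}$. \citet{ho} showed that the mutual information is at least
\[
-\E_H\log\E_{H'}\,\rho(H,H')^n,
\]
where $H'$ is an independent copy of $H$. Put $M=(\Omega_H+\Omega_{H'})/2$ and $Z=M^{-1/2}(\Omega_H-\Omega_{H'})M^{-1/2}/2$. Since $M\preceq\frac32I$,
\[
\rho(H,H')=\det(I-Z^2)^{1/4}\le\exp(-\|Z\|_F^2/4)\le\exp(-\|\Omega_H-\Omega_{H'}\|_F^2/36).
\]
If $j$ edges of $H$ are missing from $H'$, then $j$ edges of $H'$ are missing from $H$. The last squared norm is then at least $4j\epsilon^2$, so $\rho(H,H')^n\le p^{-j}\le b^{-j}$.

The number $Y$ of fixed points of a uniform permutation of $b$ objects satisfies $\E\,b^Y=\sum_{i=0}^b(b-1)^i/i!\le\exp(b)$. Given $H$, the count $j$ is a sum of $d^2$ independent copies of $b-Y$. Hence $\E_{H'}\rho(H,H')^n\le\{b^{-b}\exp(b)\}^{d^2}$, and
\begin{equation}\label{eq:low1}
nR_n^*(G,K)\ge d^2b(\log b-1)\ge\frac{\zeta}{48}\,nG\delta.
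\end{equation}

\emph{Strong edges.} Split the variables into $\lfloor p/2\rfloor$ independent pairs, with a standard normal variable left over if $p$ is odd. In each pair let
\[
y_1\sim\mathrm{Normal}(0,1),\qquad y_2\mid y_1\sim\mathrm{Normal}\{\beta y_1,\,1/(K-1)\},
\]
where the coefficients $\beta$ are independent $\mathrm{Uniform}(0,1)$ variables. The precision matrix is attractive and has scale at most $K$, so it lies in $\mathcal P(p/2,K)$.

The difference $y_2/y_1-\beta$ is Cauchy with scale $(K-1)^{-1/2}$, and so has entropy $\log\{4\pi(K-1)^{-1/2}\}$. This bounds the conditional entropy of $\beta$ given one observation, while $\beta$ itself has entropy zero. Therefore
\begin{equation}\label{eq:low2}
nR_n^*(G,K)\ge\lfloor p/2\rfloor\{\tfrac12\log(K-1)-\log(4\pi)\}.
\end{equation}

If $K$ exceeds a suitable absolute constant, \eqref{eq:low2} is at least $cp\log K$. Otherwise $p\log K\le CnG\delta$. In both cases, \eqref{eq:low1} and \eqref{eq:low2} together give the lower bound. \qed

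\section{Proof of Theorem~\ref{thm:regret}}

Take $A=S/n+I/(nK)$. The diagonal entries of $A$ and $A^{-1}$ are at most $2nK$, and replacing $K$ by $2nK$ at most doubles $L$ and $\ell$. For every $\Omega\in\Sp$,
\[
\log\frac{p_\Omega(\mathbf y^n)}{p_{\Omega_0}(\mathbf y^n)}=-n\{D_A(\Omega)-D_A(\Omega_0)\}+\frac{\tr\,\Omega-\tr\,\Omega_0}{2K}\ge-n\{D_A(\Omega)-D_A(\Omega_0)\}-\frac p2.
\]
Exponentiating and integrating over the prior gives
\[
\log\frac{p_{\Omega_0}(\mathbf y^n)}{q(\mathbf y^n)}\le\mathcal L(A)-nD_A(\Omega_0)+\frac p2.
\]
Proposition~\ref{prop:key} now proves the first assertion.

Let $\Omega_0$ be walk-summable. If $\tr(S\Omega_0)>np$, multiplying $\Omega_0$ by $np/\tr(S\Omega_0)$ increases its likelihood and preserves the hypotheses. We may therefore assume that $\tr(S\Omega_0)\le np$. Then \eqref{eq:foster} gives $2\sum_e\gamma_e\le\tr(A\Omega_0)\le2p$, and the second assertion follows from the first. \qed

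\begin{thebibliography}{99}

\bibitem[Banerjee and Ghosal(2015)]{bg}
Banerjee, S. and Ghosal, S. (2015). Bayesian structure learning in graphical models. \emph{Journal of Multivariate Analysis} 136, 147--162.

\bibitem[Barron(1993)]{barron93}
Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory} 39, 930--945.

\bibitem[Barron(1998)]{barron98}
Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, 27--52. Oxford University Press.

\bibitem[Batson et~al.(2012)]{bss}
Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing} 41, 1704--1721.

\bibitem[Carvalho et~al.(2010)]{cps}
Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.

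\bibitem[Chatterjee and Barron(2014)]{cb}
Chatterjee, S. and Barron, A. (2014). Information theoretic validity of penalized likelihood. arXiv:1401.6714.

\bibitem[Cheng et~al.(2015)]{cheng}
Cheng, D., Cheng, Y., Liu, Y., Peng, R. and Teng, S.-H. (2015). Efficient sampling for Gaussian graphical models via spectral sparsification. In \emph{Conference on Learning Theory}.

\bibitem[Echave-Sustaeta Rodr\'iguez et~al.(2026a)]{ear1}
Echave-Sustaeta Rodr\'iguez, I., Abiad, A. and R\"ottger, F. (2026a). Learning Gaussian graphical models under total positivity via spectral graph sparsification. arXiv:2605.17154.

\bibitem[Echave-Sustaeta Rodr\'iguez et~al.(2026b)]{ear2}
Echave-Sustaeta Rodr\'iguez, I., Abiad, A. and R\"ottger, F. (2026b). Spectral sparsification of Laplacian-constrained Gaussian and H\"usler--Reiss graphical models. arXiv:2606.16681.

\bibitem[Friedman et~al.(2008)]{fht}
Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics} 9, 432--441.

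\bibitem[Gower and Ross(1969)]{gr}
Gower, J. C. and Ross, G. J. S. (1969). Minimum spanning trees and single linkage cluster analysis. \emph{Applied Statistics} 18, 54--64.

\bibitem[Haussler and Opper(1997)]{ho}
Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics} 25, 2451--2492.

\bibitem[Jones(1992)]{jones}
Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. \emph{Annals of Statistics} 20, 608--613.

\bibitem[Kakade and Ng(2004)]{kn}
Kakade, S. M. and Ng, A. Y. (2004). Online bounds for Bayesian algorithms. In \emph{Advances in Neural Information Processing Systems 17}.

\bibitem[Kelner et~al.(2020)]{kkmm}
Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. In \emph{Advances in Neural Information Processing Systems 33}.

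\bibitem[Li et~al.(2019)]{lcb}
Li, Y., Craig, B. A. and Bhadra, A. (2019). The graphical horseshoe estimator for inverse covariance matrices. \emph{Journal of Computational and Graphical Statistics} 28, 747--757. arXiv:1707.06661.

\bibitem[Mai(2024)]{mai}
Mai, T. T. (2024). Concentration of a sparse Bayesian model with horseshoe prior in estimating high-dimensional precision matrix. \emph{Stat} 13.

\bibitem[Malioutov et~al.(2006)]{mjw}
Malioutov, D. M., Johnson, J. K. and Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. \emph{Journal of Machine Learning Research} 7, 2031--2064.

\bibitem[Marcus et~al.(2015)]{mss}
Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families I: Bipartite Ramanujan graphs of all degrees. \emph{Annals of Mathematics} 182, 307--325.

\bibitem[Pavez(2022)]{pavez}
Pavez, E. (2022). Laplacian constrained precision matrix estimation: Existence and high dimensional consistency. In \emph{Artificial Intelligence and Statistics}. arXiv:2111.00590.

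\bibitem[Rissanen(1986)]{rissanen}
Rissanen, J. (1986). Stochastic complexity and modeling. \emph{Annals of Statistics} 14, 1080--1100.

\bibitem[Sagar et~al.(2024)]{sagar}
Sagar, K., Banerjee, S., Datta, J. and Bhadra, A. (2024). Precision matrix estimation under the horseshoe-like prior--penalty dual. \emph{Electronic Journal of Statistics} 18, 1--46. arXiv:2104.10750.

\bibitem[Soloff et~al.(2020)]{sgj}
Soloff, J. A., Guntuboyina, A. and Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

\bibitem[Spielman and Srivastava(2011)]{ss}
Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. \emph{SIAM Journal on Computing} 40, 1913--1926.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang(2012)]{wang}
Wang, H. (2012). Bayesian graphical lasso models and efficient posterior computation. \emph{Bayesian Analysis} 7, 867--886.

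\bibitem[Zhai and Ro\v{c}kov\'a(2026)]{zr}
Zhai, P. S. and Ro\v{c}kov\'a, V. (2026). Horseshoe predictive inference. arXiv:2604.16661.

\end{thebibliography}

\end{document}
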